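# ALMOST SURE CONVERGENCE OF LINEAR STOCHASTIC APPROXIMATION UNDER WATANABE'S DEPENDENCE CONDITIONS: THE SHARP FACTOR $\sqrt{\log n}$ FOR THE GAIN $1/n$

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

We study the Robbins–Monro procedure ([14]) in the linear form

$$X_n=X_{n-1}-a_n\{(X_{n-1}-\theta_n)A_n+\Gamma_n\},\tag{1.1}$$

where the matrix $A_n$ and the vector $\Gamma_n$ are functions of the $n$-th term of a dependent sequence $\{Y_n\}$. Put $\xi_n=|A_n|+|\Gamma_n|$.

M. Watanabe ([17]) worked in the following setting. The gains tend to zero and have infinite sum. The matrices $\mathrm EA_n$ are uniformly positive definite, $\mathrm E\Gamma_n\to0$, and $|\theta_n-\theta_{n-1}|=o(a_n)$. The coefficient $\phi$ between past and future stays below one at some fixed distance, and the dependence between pairs of observations is summable. The sequence need not be stationary or ergodic. He proved that $X_n-\theta_n\to0$ a.s. if, in addition, each $A_n$ is nonnegative, the gains are monotone and regular, and

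$$\sum a_n^{1+\delta}\,\mathrm E\xi_n^2<\infty\quad\text{for some }0<\delta\le 1/7.\tag{1.2}$$

For other early work on dependent observations see [1], [18].

One later line of work transfers strong laws from the coefficients to the iterates. Walk and Zsidó ([16]) treat $a_n=1/n$ when the averages of $\|A_n\|$ are bounded. Kouritzin and Sadeghi ([7]) treat $a_n=n^{-t}$ for symmetric nonnegative matrices with $n^{-t}\sum_{k\le n}(A_k-A)\to0$, which ordinarily needs $t>1/2$; see also Tadić ([15]). A second line allows nonlinear procedures but asks for more structure in the noise. Lauand and Meyn ([8]) obtain all $0<t<1$ for Markov chains with a strong drift condition. Nguyen, Nguyen, Nguyen and Maguluri ([11]) obtain $1/p<t\le1$ for martingale differences with conditional $p$-th moment bounds, and ask about $t=1/p$. Karandikar, Rao and Vidyasagar ([6]) reach this endpoint for i.i.d. noise and $p<2$.

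We prove a general convergence theorem in Watanabe's setting, without his three additional hypotheses. It shows that each of the following is sufficient there.

- Condition (1.2) holds with any $\delta<1$.
- $a_n=1/n$ and $\sum n^{-2}\sqrt{\log n}\,\mathrm E\xi_n^2<\infty$.
- $a_n=1/n$ and $(\mathrm E\xi_n^p)^{2/p}=o(n/\sqrt{\log n})$ for some $p>2$.
- $a_n=n^{-1/p}$ for some $p>1$, and the $\xi_n$ are stochastically dominated by a variable with finite $p$-th moment.
- $a_n=o(1/\log n)$ and the $\xi_n$ are uniformly bounded.

We then construct a two-dimensional example, with pairwise independent observations, which shows that the first three statements are sharp. The factor $\sqrt{\log n}$ cannot be replaced by any factor of smaller order, and $o$ cannot be replaced by $O$. In particular, Watanabe's theorem is true for every $\delta<1$ and false at the classical value $\delta=1$.

The factor comes from the iterated sum $\sum_{l<k}Z_lZ_k$ of the noise. For $L$ orthogonal terms which obey a maximal inequality, Lyons and Yang ([10]) bound this sum with a loss of $\log L$. Our main estimate, Lemma 2.3, reduces the loss to $\sqrt{\log L}$ under Watanabe's conditions.

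Section 2 contains the formulation and four lemmas. The convergence theorem is in Section 3 and the example in Section 4. Section 5 returns to the two applications of [17].

## 2. Formulation and Preliminaries

Vectors are rows. We write $|\cdot|$ for the Euclidean norm of a vector or a matrix, and $\|\cdot\|$ for the operator norm. In matrix products the index increases from left to right.

PROBLEM. Let $A_n=A_n(Y_n)$ and $\Gamma_n=\Gamma_n(Y_n)$ be integrable $N\times N$ matrices and $N$-vectors, with means $\hat A_n$ and $\hat\Gamma_n$. The nonrandom points $\theta_n$ are to be tracked from observations of $(x-\theta_n)A_n+\Gamma_n$.

PROCEDURE. Take any constant $X_0=\theta_0$ and define $X_n$ by (1.1).

Let $\mathcal F_n=\sigma(Y_k:k\le n)$, $\mathcal G_n=\sigma(Y_k:k\ge n)$ and
$$\phi(\mathcal F,\mathcal G)=\sup_{B\in\mathcal G}\operatorname{ess\,sup}|\mathrm P(B\mid\mathcal F)-\mathrm P(B)|.$$
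Let $r_n$ be the supremum of $|\operatorname{corr}(f(Y_m),g(Y_{m+n}))|$ over $m$ and square integrable $f,g$. The dependence conditions are as follows.

(C1) There are $n_0,n_1\ge1$ and $\eta<1$ such that $\phi(\mathcal F_n,\mathcal G_{n+n_0})\le\eta$ for $n\ge n_1$.

(C2) $\sum r_n<\infty$.

The first is Watanabe's condition. The second follows from his condition $\sum\rho_n^{1/2}<\infty$, where $\rho_n=\sup_m\phi(\sigma(Y_m),\sigma(Y_{m+n}))$, because $r_n\le2\rho_n^{1/2}$ ([4], Theorem 17.2.3). With $K=1+2\sum r_n$, centered vectors $f_k=f_k(Y_k)$ satisfy

$$\mathrm E\Big|\sum f_k\Big|^2\le K\sum\mathrm E|f_k|^2.\tag{2.1}$$

In this section (C1) and (C2) are assumed, $\gamma=(1+\eta)/2$, and $W=(s,s']$ is a finite interval of integers with $s\ge n_1$. Constants $C$ depend only on $n_0,\eta,K$. In particular they do not depend on dimensions.

The first two lemmas are versions of the Ottaviani and Hoffmann-Jørgensen arguments for $\phi<1$; compare [5], [12].

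LEMMA 2.1. *Let each interval $J\subset W$ be called good or bad according to an event in $\sigma(Y_k:k\in J)$. Suppose that for each $k\in W$*
$$\mathrm P([k,n]\text{ is bad for some }n\in W)\le1-\gamma.\tag{2.2}$$
*Put $\tau_0=s$. Let $\tau_{r+1}$ be the least $n\in W$ for which $[\tau_r+n_0,n]$ is bad, or $\infty$ if there is none. Let $R=\max\{r:\tau_r<\infty\}$. Then*
$$\mathrm P(\tau_{r+1}<\infty\mid\mathcal F_{\tau_r})\le\gamma\ \text{ on }\{\tau_r<\infty\},\qquad \mathrm P(R\ge r\mid\mathcal F_s)\le\gamma^r.\tag{2.3}$$
*Deleting the sets $[\tau_r,\tau_r+n_0)$, $0\le r\le R$, from $W$ leaves at most $R+1$ intervals. These intervals and their initial segments are good.*

PROOF. The $\tau_r$ are stopping times. On $\{\tau_r=m\}$, the event $\{\tau_{r+1}<\infty\}$ coincides with an event in $\mathcal G_{m+n_0}$ of probability at most $1-\gamma$. By (C1) its conditional probability is at most $1-\gamma+\eta=\gamma$. The last assertion follows from the minimality of the $\tau_r$. ∎

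REMARK. Suppose that, with probability at least $\gamma$, no subinterval of $W$ has a certain property. We may then call $J$ bad when one of its subintervals has the property. Every interval with the property must contain one of the at most $n_0(R+1)$ deleted points. We call this the *hereditary form* of the lemma.

LEMMA 2.2. *Let $f_k=f_k(Y_k)$, $k\in W$, be centered vectors with $|f_k|\le h$ and $\sum\mathrm E|f_k|^2\le h^2$. Then*
$$\mathrm E\Big[\max_{n\in W}\Big|\sum_{s<k\le n}f_k\Big|^4\ \Big|\ \mathcal F_s\Big]\le Ch^4\quad a.s.$$

PROOF. Write $f_J=\sum_{k\in J}f_k$ and $x=\sqrt K\,h/(1-\gamma)$. By (2.1), $\mathrm P(|f_J|>x)\le(1-\gamma)^2$. Call $J$ bad if $|f_J|>2x+n_0h$.

Fix $k$, and condition on $n$ being the first index for which $[k,n]$ is bad. With conditional probability at least $1-(1-\gamma)^2-\eta\ge1-\gamma$ we have $|f_{[n+n_0,s']}|\le x$, and then $|f_{[k,s']}|>x$. Summing over $n$ proves (2.2). By Lemma 2.1 the maximum is at most $(R+1)(2x+2n_0h)$, and (2.3) gives the result. ∎

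Now let $Z_k=Z_k(Y_k)$, $k\in W$, be centered square matrices with $\mathrm E|Z_k|^2\le v_k$, where $v_k>0$ and $\sum_Wv_k\le1$. For an interval $J\subset W$ put
$$S_J=\sum_{k\in J}Z_k,\qquad \mathbb S_J=\sum_{l,k\in J,\ l<k}Z_lZ_k,\qquad \Pi_J=\prod_{k\in J}(I+Z_k),$$
$$[J]=\max\big(|S_J|,\sqrt{2|\mathbb S_J|}\big),\qquad V(J)=\sum_{k\in J}v_k,\qquad U(J)=\sum_{k\in J}v_k\log(e/v_k).$$
If $J'$ immediately follows $J$, then
$$\mathbb S_{J\cup J'}=\mathbb S_J+\mathbb S_{J'}+S_JS_{J'},\qquad\text{and so}\qquad[J\cup J']\le[J]+[J'].\tag{2.4}$$

LEMMA 2.3. *With $V=V(W)$ and $U=U(W)$,*
$$\mathrm E\max_{J\subset W}|S_J|\le C\sqrt V,\qquad \mathrm E\max_{J\subset W}[J]\le C(VU)^{1/4}.$$

PROOF. For $u>0$ let $Z_k^u$ be $Z_k1\{|Z_k|^2\le u\}$ minus its mean. Then $|Z_k^u|\le2\sqrt u$, $\mathrm E|Z_k^u|^2\le v_k$, and
$$|Z_k-Z_k^u|\le m_k^u:=|Z_k|1\{|Z_k|^2>u\}+\mathrm E[|Z_k|;|Z_k|^2>u].$$
Here $\mathrm Em_k^u\le2v_k/\sqrt u$ and $\operatorname{Var}m_k^u\le v_k$. Taking $u=V$ and using Lemma 2.2 gives the first inequality. In view of (2.4) and $V\le U$, it remains to prove
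$$\mathrm E\max_{n\in W}|\mathbb S_{(s,n]}|\le C\sqrt{VU}.\tag{2.5}$$

*Decomposition of the pairs.* Divide $[0,V]$ into consecutive segments of lengths $v_k$, with midpoints $t_k$. Let $G=[iu,(i+1)u)$ be a dyadic interval, where $u=u_G$ is an integral power of 2. Put
$$G^+=\{k:t_k\in[(i+1)u,(i+2)u)\}.$$
Let $G^-$ be the set of $l$ with $t_l\in[(i-1)u,iu)$ if $i$ is odd, and with $t_l\in[(i-2)u,iu)$ if $i$ is even. As $u$ varies, the points $(\lfloor t_k/u\rfloor-1)u$ partition $(-\infty,t_k)$ into exactly these intervals. Hence each pair $l<k$ lies in $G^-\times G^+$ for exactly one $G$.

Keep only those $G$ for which both sets are nonempty; they lie in $[0,V]$. If $l=\min G^-$ and $k=\max G^+$, then
$$v_l+\dots+v_k\le2(t_k-t_l)\le8u_G.$$
So a retained $G$ can meet the $m$-th segment only if $v_m/8\le u_G\le1$. Each point of that segment therefore lies in at most $C\log(e/v_m)$ retained intervals, and
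$$\sum_Gu_G\le CU.\tag{2.6}$$
We have
$$\mathbb S_{(s,n]}=\sum_GS_{G^-}\sum_{k\in G^+,\,k\le n}Z_k=\Sigma_1(n)+\Sigma_2(n),$$
where $\Sigma_1$ is obtained on replacing $Z_k$ by $Z_k^{u_G}$ in the inner sum.

*The sum $\Sigma_1$.* We treat all scales together by averaging over a point which separates past from future. Let $G^\circ$ be the left half of $G$. Then
$$\Sigma_1(n)=\int_0^V\sum_{k\le n}f_k(y)\,dy,\qquad f_k(y)=\sum_{G:\ y\in G^\circ,\ k\in G^+}\frac2{u_G}S_{G^-}Z_k^{u_G}.$$
Fix $y$. The coefficients $S_{G^-}$ depend only on indices with $t_l<y$, whereas $u_G/2<t_k-y<2u_G$. In particular $f_k(y)$ has at most two terms. Put
$$h(y)^2=\sum_{G:\ y\in G^\circ}|S_{G^-}|^2/u_G.$$
If the coefficients are regarded as constants, then $|f_k(y)|\le8h(y)$ and $\sum_k\mathrm E|f_k(y)|^2\le64h(y)^2$. Lemma 2.2 is conditional on the past, so it extends to coefficients measurable with respect to the past, by approximation with simple ones. Hence, by (2.1) and (2.6),
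$$\mathrm E\max_n|\Sigma_1(n)|\le C\int_0^V\mathrm Eh(y)\,dy\le C\sqrt V\Big(\sum_G\mathrm E|S_{G^-}|^2\Big)^{1/2}\le C\sqrt{VU}.$$

*The sum $\Sigma_2$.* Put $M_G^\pm=\sum_{k\in G^\pm}m_k^{u_G}$ and $L_G=|\sum_{l\in G^-}Z_l^{u_G}|$. Then
$$\max_n|\Sigma_2(n)|\le\sum_G(L_G+M_G^-)M_G^+.$$
Lemma 2.2 and (2.1) give $\mathrm EL_G^4\le Cu_G^2$ and $\mathrm E(M_G^\pm)^2\le Cu_G$. Each $k$ lies in at most one $G^+$ at each scale, so
$$\sum_G\sqrt{u_G}\,\mathrm EM_G^+\le2\sum_k\mathrm E\Big[|Z_k|\sum_{\text{dyadic }u<|Z_k|^2}\sqrt u\Big]\le CV.\tag{2.7}$$
For $\lambda>0$ we have $L_G\le\lambda\sqrt{u_G}+L_G^2/(\lambda\sqrt{u_G})$. The Schwarz inequality, (2.6) and (2.7) yield
$$\sum_G\mathrm EL_GM_G^+\le C(\lambda V+U/\lambda).$$
We take $\lambda=\sqrt{U/V}$. Finally, each pair $l<k$ occurs only once, so (C2) and (2.7) give
$$\sum_G\mathrm EM_G^-M_G^+\le\sum_G\mathrm EM_G^-\,\mathrm EM_G^++\sum_{l<k}r_{k-l}\sqrt{v_lv_k}\le CV.$$
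This proves (2.5). ∎

Fix any $\lambda>0$ and put $w(J)=\lambda V(J)+U(J)/\lambda$. This function is additive and $w(J)\ge2\sqrt{V(J)U(J)}$. We shall use the following elementary fact.

(2.8) *For any nonnegative additive $w$ and any $x>0$, the interval $W$ can be cut into at most $1+2w(W)/x$ pieces, each of which is a single point or has $w\le x$.*

To see this, take alternately the longest admissible initial segment and the next point.

The next proof uses Lépingle's counting of oscillations ([9]) and the halving argument of Davie ([2]).

LEMMA 2.4. *For $0<\nu<1$ there is $C_\nu$, depending only on $\nu,n_0,\eta,K$, with the following property. If $w=w(W)\le1/C_\nu$, then with probability at least $1-\nu$ all intervals $J\subset W$ satisfy*
$$|S_J|\le C_\nu\sqrt{V(W)},\qquad|\mathbb S_J|\le C_\nu w,\qquad\|\Pi_J-I-S_J-\mathbb S_J\|\le C_\nu w^{3/2}.$$

PROOF. Let $\mathcal N(x)$ be the largest number of disjoint intervals $J\subset W$ with $[J]>x$. By (2.8), cut $W$ into points and pieces of weight at most $x^2/C$, with $C$ large. By Lemma 2.3, the hereditary form of Lemma 2.1 applies in each piece to the property $[J]>x$. The number of disjoint intervals which cross a cut is at most the number of cuts. Therefore
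$$\mathrm E\mathcal N(x)\le C(1+w/x^2).$$

Let $\omega(J)$ be the maximum of $\sum[J_i]^{5/2}$ over families of disjoint subintervals of $J$. This function is superadditive. On the event $\max_J[J]\le x$,
$$\omega(W)\le\sum_{i\ge0}(2^{-i}x)^{5/2}\mathcal N(2^{-i-1}x),$$
and the right side has mean at most $C(x^{5/2}+wx^{1/2})$. Take for $x$ a large multiple of $\sqrt w$. By Lemma 2.3 and Markov's inequality, with probability at least $1-\nu$ the first two bounds hold and $\omega(W)\le C_\nu w^{5/4}$.

Put $\Lambda_J=I+S_J+\mathbb S_J$. It suffices to show that, when $\omega(W)$ is below a small absolute constant,
$$\|\Pi_J-\Lambda_J\|\le50\,\omega(J)^{6/5}.\tag{2.9}$$
For adjacent intervals, (2.4) gives $\|\Lambda_J\Lambda_{J'}-\Lambda_{J\cup J'}\|\le2\omega(J\cup J')^{6/5}$.

We use induction on the length of $J$. There is nothing to prove if $J$ has at most one point or $\omega(J)=0$. Otherwise write $J=J'\cup\{k\}\cup J''$, where $J'$ is the longest initial segment with $\omega(J')\le\omega(J)/2$. Superadditivity gives $\omega(J'')\le\omega(J)/2$. By the induction hypothesis and the smallness of $\omega(W)$, the matrices $\Pi$ and $\Lambda$ of the three parts have norms at most $1.01$. Hence
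$$\|\Pi_J-\Lambda_J\|\le2(1.01)^2\cdot50\,(\omega(J)/2)^{6/5}+5\,\omega(J)^{6/5}\le50\,\omega(J)^{6/5}.\qquad∎$$

## 3. Main result

Put
$$W_j=\{n:\ j-1<a_1+\dots+a_n\le j\},\qquad\zeta_n=a_n\big(|A_n-\hat A_n|^2+|\Gamma_n-\hat\Gamma_n|^2\big)^{1/2}.$$
Choose numbers $0<v_n\le1$ with $v_n\ge\mathrm E[\zeta_n^2;\zeta_n\le1]$, and put
$$V_j=\sum_{n\in W_j}v_n,\qquad U_j=\sum_{n\in W_j}v_n\log(e/v_n),\qquad F_j(x)=\mathrm P\Big(\max_{n\in W_j}\zeta_n>x\Big).$$
Only large $j$ matter below.

ASSUMPTIONS.

(A) $a_n>0$, $a_n\to0$ and $\sum a_n=\infty$.

(B1) There is $\alpha_0>0$ such that $\langle x\hat A_n,x\rangle\ge\alpha_0|x|^2$ for all $x$ and $n$.

(B2) $\displaystyle\sum_{n\in W_j}\big\{a_n^2\|\hat A_n\|^2+a_n|\hat\Gamma_n|+|\theta_n-\theta_{n-1}|+\mathrm E[\zeta_n;\zeta_n>1]\big\}\to0$.

(B3) There are $q_j>0$ with $\sum q_j<\infty$ and $\displaystyle\int_0^1\log\big(1+F_j(x)/q_j\big)\,dx\to0$.

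(B4) $\sum_j\exp(-\varepsilon/V_j)<\infty$ for every $\varepsilon>0$.

(B5) $V_jU_j\to0$.

REMARKS. (1) Condition (B3) holds if $\sum_n\mathrm P(\zeta_n>x)=O(x^{-p})$ on $(0,1]$ for some $p>0$. Indeed, the numbers $q_j'=\int_0^1x^pF_j(x)\,dx$ are then summable, and $F_j(x)\le(p+1)x^{-p-1}q_j'$. Choose summable $q_j$ with $q_j'/q_j\to0$ and use dominated convergence. Condition (B3) also holds, with $q_j=j^{-2}$, if $\max_{W_j}\zeta_n$ has a nonrandom bound which is $o(1/\log j)$.

(2) Condition (B4) is the analogue of Prokhorov's condition for the strong law ([13]). It is necessary when $N=1$, $A_n=1$, $\theta_n=0$, the $\Gamma_n$ are independent centered Gaussian variables, and $v_n=\mathrm E\zeta_n^2$. For in that case, writing $W_j=(s,s']$, the variables $X_{s'}-X_s\prod_{W_j}(1-a_n)$ are independent and Gaussian with variances of order $V_j$.

THEOREM 3.1. *Assume (A), (B1) to (B5), (C1) and (C2). Then*
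$$\lim_{n\to\infty}|X_n-\theta_n|=0\quad a.s.\tag{3.1}$$

PROOF. Introduce the matrices of order $N+1$
$$T_n=\begin{pmatrix}I-a_n\hat A_n&0\\0&1\end{pmatrix},\qquad\Delta_n=-a_n\begin{pmatrix}A_n-\hat A_n&0\\ \Gamma_n-\hat\Gamma_n&0\end{pmatrix},$$
so that $|\Delta_n|=\zeta_n$. Put
$$D_j=\max_{J\subset W_j}\Big\|\prod_{n\in J}(T_n+\Delta_n)-\prod_{n\in J}T_n\Big\|.$$

We first remove the $T_n$ by a dilation of Sz.-Nagy type, a device used for stochastic convolutions in [3]. Write $W=W_j=(s,s']$ and $\mu_n=(1+a_n^2\|\hat A_n\|^2)^{1/2}$. By (B1), $\bar T_n=T_n/\mu_n$ is a contraction. By (B2), $\prod_W\mu_n\to1$.

Take a space with one block of $N+1$ coordinates for each $n\in[s,s']$, and let $P_n$ be the block row which selects the $n$-th block. Define
$$O_s=P_s,\qquad O_n=\bar T_n^{\mathsf T}O_{n-1}+(I-\bar T_n^{\mathsf T}\bar T_n)^{1/2}P_n.$$
By induction, $O_nO_n^{\mathsf T}=I$ and $O_mO_n^{\mathsf T}=\bar T_{m+1}\cdots\bar T_n$ for $m<n$. The matrices $Z_n^0=\mu_n^{-1}O_{n-1}^{\mathsf T}\Delta_nO_n$ are centered functions of $Y_n$, with $|Z_n^0|\le\zeta_n$. Expanding both products shows that
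$$\prod_{m<k\le n}(\bar T_k+\Delta_k/\mu_k)=O_m\Pi^0_{(m,n]}O_n^{\mathsf T},\qquad\text{where }\Pi_J^0=\prod_{k\in J}(I+Z_k^0).$$
Consequently, for large $j$,
$$D_j\le2\max_{J\subset W}\|\Pi_J^0-I\|.\tag{3.2}$$

Fix a small $\varepsilon>0$. By (B4), $V=V_j\le\varepsilon^2$ for large $j$. Put
$$b=V/\varepsilon,\qquad m=\lceil\varepsilon^2/V\rceil,$$
so that $mb\le2\varepsilon$ and $mV\le2\varepsilon^2$. Let $Z_k$ be $Z_k^01\{\zeta_k\le b\}$ minus its mean. Then $|Z_k|\le2b$ and $\mathrm E|Z_k|^2\le v_k$. We use the notation of Section 2 for these matrices, with $\lambda=\sqrt{U_j/V_j}$. By (B5), $w=w(W)=2\sqrt{V_jU_j}\le\varepsilon$ for large $j$.

We prove four claims. The first two concern large $j$, and $C$ does not depend on $\varepsilon$.

(I) $\max_J\|\Pi_J-I\|\le C\varepsilon$, except with probability at most $e^{-m}$.

(II) $\sum_{k\in W}|Z_k^0-Z_k|\le C\varepsilon$, except with probability at most $e^{-m}+Cq_j$.

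(III) $D_j\to0$ a.s.

(IV) $D_j\to0$ implies $X_n-\theta_n\to0$.

PROOF OF (I). Apply (2.8) to the weight $V(\cdot)/V+w(\cdot)/w$. This cuts $W$ into at most $4m+1$ pieces, each a point or an interval $J$ with $V(J)\le V/m$ and $w(J)\le w/m$. Put $h=C(\sqrt{V/m}+w/m)$.

By Lemma 2.4 with $\nu=1-\gamma$, the hereditary form of Lemma 2.1 applies in each piece of the second kind to the property $\|\Pi_J-I\|>h$. Let $R_1,R_2,\dots$ be the resulting counts. Successive conditioning and (2.3) give $\mathrm E\gamma^{-\sum R_i/2}\le C^m$. Hence $\sum R_i\le Cm$, except with probability at most $e^{-m}$.

When this bound holds, every $\Pi_J$ is a product of at most $Cm$ matrices, each within $h+2b$ of $I$. Thus
$$\|\Pi_J-I\|\le\exp\{C(\sqrt{mV}+w+mb)\}-1\le C\varepsilon.$$

PROOF OF (II). We have
$$|Z_k^0-Z_k|\le\zeta_k1\{\zeta_k>b\}+\mathrm E[\zeta_k;\zeta_k>b].$$
By (B2), the expectations sum to at most $V/b+o(1)\le2\varepsilon$. By (B3), $F_j(1)\le q_j$ for large $j$. So it is enough to bound $B_W$, where
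$$B_J=\sum_{k\in J}\zeta_k1\{b<\zeta_k\le1\},\qquad\mathrm EB_J\le V(J)/b,\qquad\operatorname{Var}B_J\le KV(J).$$

Put $K'=2K/(1-\gamma)$ and call $J$ bad if $B_J>2K'b+4V(J)/b$. To check (2.2), fix $k$. For $i\ge0$ let $J_i$ be the longest interval in $W$, possibly empty, which starts at $k$ and has $V(J_i)\le2^iK'b^2$. If $[k,n]$ is bad and $i$ is least with $[k,n]\subset J_i$, then $B_{J_i}>2^{i+1}K'b$. By Chebyshev's inequality this has probability at most $K/(2^iK')$. These bounds sum to $1-\gamma$.

Lemma 2.1 now gives
$$B_W\le2K'b(R+1)+4\varepsilon+n_0\sum_{r=0}^RH_r,$$
where $H_r$ is the maximum of $\zeta_k1\{\zeta_k\le1\}$ over $W\cap[\tau_r,\tau_r+n_0)$, or $0$ if this set is empty. The first term is at most $C\varepsilon$, except with probability at most $e^{-m}$.

For $i\ge0$ let $x_i$ be the least $x\in[0,1]$ with $F_j(x)\le q_j\gamma^{-i/2}$, or $1$ if there is none. Suppose that $i\le R$ and $H_{R-i}>x_i$. Then $x_i<1$, there is a first index $\sigma\in W$ with $\zeta_\sigma>x_i$, and at least $i$ finite times $\tau_r$ come after $\sigma$. For $i\ge1$, apply (2.3) from the first of these times. For every $i\ge0$ we find that the event has probability at most
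$$\gamma^{i-1}F_j(x_i)\le q_j\gamma^{i/2-1}.$$
Hence, except with probability at most $Cq_j$,
$$\sum_{r=0}^RH_r\le\sum_{i\ge0}x_i\le\int_0^1\#\{i\ge0:F_j(x)>q_j\gamma^{-i/2}\}\,dx\le C\int_0^1\log\Big(1+\frac{F_j(x)}{q_j}\Big)dx.$$
The right side tends to zero by (B3).

PROOF OF (III). Suppose that the bounds in (I) and (II) hold, with $\varepsilon$ so small that all $\|\Pi_J\|\le2$. Expanding in the differences $Z_k^0-Z_k$ gives
$$\|\Pi_J^0-\Pi_J\|\le2\Big\{\exp\Big(2\sum_{k\in W}|Z_k^0-Z_k|\Big)-1\Big\}\le C\varepsilon.$$
So $D_j\le C\varepsilon$ by (3.2). The exceptional probability is at most $2\exp(-\varepsilon^2/V_j)+Cq_j$, which is summable. Apply the Borel–Cantelli lemma and let $\varepsilon$ decrease to zero along a sequence.

PROOF OF (IV). Put $x_n=X_n-\theta_n$ and $\Theta_{k,n}=\prod_{k<l\le n}(I-a_lA_l)$. For $n\in W_j=(s,s']$,
$$x_n=x_s\Theta_{s,n}+\sum_{s<k\le n}\big\{(\theta_{k-1}-\theta_k)\Theta_{k-1,n}-a_k\hat\Gamma_k\Theta_{k,n}\big\}-\sum_{s<k\le n}a_k(\Gamma_k-\hat\Gamma_k)\Theta_{k,n}.$$
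The last term, with its sign, is the lower left block of $\prod_{s<k\le n}(T_k+\Delta_k)$. Its norm is therefore at most $D_j$.

By (B1), $\|I-a_l\hat A_l\|^2\le\exp(-2\alpha_0a_l+a_l^2\|\hat A_l\|^2)$. Using (B2) and the upper left blocks, we get
$$\|\Theta_{k,n}\|\le\exp\{-\alpha_0(a_{k+1}+\dots+a_n)\}+o(1)$$
uniformly for $s\le k\le n\le s'$. The middle sum is then $o(1)$ by (B2). Since $\sum_{W_j}a_n\to1$,
$$|x_{s'}|\le(e^{-\alpha_0}+o(1))|x_s|+o(1),\qquad\max_{n\in W_j}|x_n|\le2|x_s|+o(1).$$
These inequalities imply (3.1). ∎

COROLLARY 3.2. *Assume (A), (B1), (C1), (C2), $\hat\Gamma_n\to0$ and $|\theta_n-\theta_{n-1}|=o(a_n)$. Then (3.1) holds in each of the following cases.*

(i) $\sum a_n^2\log(e+1/a_n)\,\mathrm E\xi_n^2<\infty$.

(ii) $a_n=1/n$ *and* $\sum n^{-2}\sqrt{\log n}\,\mathrm E\xi_n^2<\infty$.

(iii) $a_n=1/n$ *and* $(\mathrm E\xi_n^p)^{2/p}=o(n/\sqrt{\log n})$ *for some* $p>2$.

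(iv) $a_n=n^{-1/p}$ *with* $p>1$, *and* $\mathrm P(\xi_n>x)\le\mathrm P(\xi>x)$ *for all $n,x$, where $\xi\ge0$ and* $\mathrm E\xi^p<\infty$.

(v) $a_n\log n\to0$ *and the $\xi_n$ are bounded by a constant.*

PROOF. Here constants may depend on the data. Note that $\zeta_n\le a_n(\xi_n+\mathrm E\xi_n)$, that $\mathrm E\xi_n\ge\alpha_0$, and that $n\ge j$ on $W_j$ for large $j$.

Except in case (iv), take $v_n=\min(1,a_n^2\mathrm E\xi_n^2)$. Then $\log(e/v_n)\le C\log(e+1/a_n)$, and (B2) holds as soon as $V_j\to0$.

In case (i), $\sum V_j<\infty$ and $U_j\to0$. In cases (ii) and (iii), $\log n$ is of order $j$ on $W_j$, so $V_j=o(j^{-1/2})$ and $U_j\le CjV_j$. In case (v), $V_j=o(1/\log j)$ and $U_j\to0$. This gives (B4) and (B5). Remark (1) gives (B3), because $\sum\mathrm E\zeta_n^2<\infty$ in (i) and (ii), $\sum\mathrm E\zeta_n^p<\infty$ in (iii), and $\zeta_n\le Ca_n$ in (v).

In case (iv) put $\xi'=\xi+\mathrm E\xi$. Then
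$$\sum_n\mathrm P(\zeta_n>x)\le x^{-p}\mathrm E\xi'^p,\qquad\mathrm E[\zeta_n;\zeta_n>1]\le a_n\mathrm E[\xi';\xi'>1/a_n]=o(a_n).$$
These give (B3) and (B2). We may take $v_n=\min(1,Ca_n^{\min(p,2)})$. Then $V_j$ and $U_j$ are bounded by a negative power of $j$ for large $j$, which gives (B4) and (B5). ∎

REMARKS. (3) Case (i) contains the theorem of [17], and indeed (1.2) for every $\delta<1$.

(4) The moment in (iv) is exact. Suppose that the pairs $(A_n,\Gamma_n)$ are identically distributed and $\mathrm E|A_1|^p<\infty$. Then $a_nA_n\to0$ a.s., so (3.1) and (1.1) force $a_n\Gamma_n\to0$ a.s. By (2.1) for centered indicators and Chebyshev's inequality, the second Borel–Cantelli lemma holds for the events $\{|\Gamma_n|>n^{1/p}\}$. Hence (3.1) implies $\mathrm E|\Gamma_1|^p<\infty$.

## 4. Sharpness

We first construct two sequences of signs whose iterated sum is as large as Lemma 2.3 allows. In this section $C,c_0,c_1$ are positive absolute constants.

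LEMMA 4.1. *Let $d\ge6$ and $L=2^d$. There is a law $Q$ of signs $(g_k,g_k')_{k\le L}$ with the following properties.*

(a) *Each of the two sequences $g$ and $g'$ consists of independent fair signs.*

(b) *For $0<s<L$ there is a law $Q_s$ such that, given any values of the pairs with $k\le s$, the conditional law of the other pairs is within total variation distance $1/8$ of $Q_s$.*

(c) $\mathrm E_Q\sum_{l<k}g_l'g_k\ge c_1L\sqrt d$.

PROOF. For a dyadic interval $J\subset\{1,\dots,L\}$ with left and right halves $J_-,J_+$, put
$$h_J=|J|^{-1/2}(1_{J_-}-1_{J_+}),\qquad\alpha_J=\langle g,h_J\rangle,\qquad\beta_J=\langle g',h_J\rangle.$$
Let $\chi(x)=\max(-1,\min(1,x))$ and $c=c_0/\sqrt d$, where $c_0\le1/2$ will be fixed in the proof of (b). Define $Q$ by the density
$$\prod_{|J|\ge4}\big(1+c\,\chi(\alpha_J)\chi(\beta_{J_-})\big)\tag{4.1}$$
with respect to the uniform law, whose expectation we denote by $\mathrm E_0$.

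*Proof of (a).* For $1\le p\le d$, let $\mathcal H_p$ be generated by the sums of $g$ over dyadic intervals of length $2^p$ and the sums of $g'$ over those of length $2^{p-1}$. For $p\ge2$, one passes from $\mathcal H_p$ to $\mathcal H_{p-1}$ by revealing the $\alpha_J$ with $|J|=2^p$ and the $\beta_J$ with $|J|=2^{p-1}$. Under the uniform law these coefficients are conditionally independent and symmetric. The conditional law of each depends only on the sum of its own sequence over its own interval.

Since $\chi$ is odd, each factor in (4.1) has conditional mean one, even when one of its two arguments is fixed. So (4.1) is a probability density. At each step it couples $\alpha_J$ with $\beta_{J_-}$ and leaves their separate conditional laws unchanged. The law on $\mathcal H_d$ is unchanged, and so is the last step, which reveals the $\alpha_J$ with $|J|=2$. This proves (a).

*Proof of (c).* Expand $g$ and $g'$ in the orthonormal basis formed by the $h_J$ and a constant. By the description just given, a coefficient of $g$ and a coefficient of $g'$ are orthogonal under $Q$ unless they are coupled. For a coupled pair,
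$$\mathrm E_Q\alpha_J\beta_{J_-}=c\,\mathrm E_Q\psi_J\psi'_{J_-},\qquad\psi_J=\mathrm E_0\Big[\alpha_J\chi(\alpha_J)\ \Big|\ \sum_{k\in J}g_k\Big]\ge0,$$
where $\psi'$ is defined in the same way from $g'$.

Let $n=|J|\ge32$ and $\Sigma=\sum_Jg_k$. Exchangeability gives $\mathrm E_0[\alpha_J^2\mid\Sigma]=(n^2-\Sigma^2)/(n^2-n)$. Also $\mathrm E_0\Sigma^2=n$ and $\mathrm E_0\alpha_J^4\le3$. So, with probability at least $3/4$, the conditional second moment is at least $3/4$ and the conditional fourth moment is at most $24$. The inequality $x^2\le8x\chi(x)+x^4/64$ then gives $\psi_J\ge3/64$. By (a) the same probability bound holds under $Q$, and it holds for $\psi'$ as well. Hence
$$\mathrm E_Q\alpha_J\beta_{J_-}\ge\tfrac c2(3/64)^2\qquad(|J|\ge64).$$
Direct summation gives $\sum_{l<k}h_{J_-}(l)h_J(k)=|J|/(8\sqrt2)$. Thus each of $d-5$ scales contributes at least a fixed multiple of $cL$, and the other contributions are nonnegative. This proves (c).

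*Proof of (b).* Let $J_1,\dots,J_r$, $r\le d$, be the maximal dyadic intervals in $(s,L]$. Each is the right half of its parent. Let $Q_s$ be the product of the laws defined on the $J_i$ by (4.1), with the same $c$. Given the past, the conditional law has density $f=e^\Psi/\mathrm E_{Q_s}e^\Psi$ with respect to $Q_s$. Here $\Psi$ is the sum of the logarithms of those factors whose interval meets both sides of the cut.

For such an interval $J$, the functions $h_J$ and $h_{J_-}$ are constant on each $J_i$, and vanish there unless $J\supset J_i$. So $\Psi$ depends on the $i$-th block only through
$$\Sigma_i=|J_i|^{-1/2}\sum_{k\in J_i}g_k,\qquad\Sigma_i'=|J_i|^{-1/2}\sum_{k\in J_i}g_k'.$$
Its Lipschitz constant in each of these is at most $Cc\sum_{J\supset J_i}(|J_i|/|J|)^{1/2}\le Cc$.

Under $Q_s$ the blocks are independent. The martingale differences $\Psi_i$ of $\Psi$ with respect to the blocks therefore satisfy $|\Psi_i|\le Cc(1+|\Sigma_i|+|\Sigma_i'|)$. By the proof of (a), $\Sigma_i$ and $\Sigma_i'$ are normalized sums of independent signs, so their exponential moments are uniformly bounded. From $e^x\le1+x+x^2e^{|x|}$, the conditional mean of $e^{2\Psi_i}$ is at most $1+Cc^2$. Jensen's inequality now gives
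$$\mathrm E_{Q_s}f^2\le\mathrm E_{Q_s}\exp\{2(\Psi-\mathrm E_{Q_s}\Psi)\}\le e^{Cc^2d}=e^{Cc_0^2}.$$
The total variation distance is at most $\frac12(e^{Cc_0^2}-1)^{1/2}$. We fix $c_0$ so that this is at most $1/8$. ∎

THEOREM 4.2. *Let $N=2$, $a_n=1/n$ and $\theta_n=0$ for $n\ge1$. For every $\varepsilon>0$ and every infinite set $\mathcal D$ of positive integers, there are pairwise independent fair signs $Y_n$ satisfying (C1), and functions $A_n(Y_n)$, $\Gamma_n(Y_n)$, such that*

(i) $\hat A_n=I$, $\hat\Gamma_n=0$, *and* $\langle xA_n,x\rangle=|x|^2$ *for all $x$;*

(ii) $\xi_n^2\le\varepsilon n/\sqrt{\log n}$ *for all large $n$;*

(iii) $A_n=I$ *and* $\Gamma_n=0$, *unless* $2^{d+1}<n\le2^{d+2}$ *for some* $d\in\mathcal D$;

(iv) $\limsup|X_n|>0$ *a.s., for every $X_0$.*

PROOF. For $d\in\mathcal D$ with $d\ge6$, put $L=2^d$ and $W=(2L,4L]$. Take $(g,g')$ from Lemma 4.1 and an independent fair sign $\varsigma$, and put
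$$Y_{2L+2k-1}=g_k,\qquad Y_{2L+2k}=\varsigma g_k'\qquad(1\le k\le L).$$
Different blocks are independent, and all the remaining $Y_n$ are independent fair signs. By (a) and the presence of $\varsigma$, the signs $Y_n$ are uncorrelated. Hence they are pairwise independent.

Cut a block after an even index. By (b), the conditional law of the rest of the block is within $1/8$ of a mixture of $Q_s$ and its image under $g'\mapsto-g'$. The unconditional law is within $1/8$ of the mixture with equal weights. The two mixtures differ by at most $1/2$. Thus $\phi(\mathcal F_n,\mathcal G_{n+1})\le3/4$ for even $n$, and (C1) holds with $n_0=2$, $\eta=3/4$.

Identify $R^2$ with the complex plane. Let $\kappa>0$ be small and put $z^2=\kappa/(L\sqrt d)$. On $W$ define
$$A_n=1-\mathrm i(n-1)zY_n,\quad\Gamma_n=0\quad(n\text{ odd}),\qquad A_n=1,\quad\Gamma_n=-2LzY_n\quad(n\text{ even}).$$
Elsewhere put $A_n=1$, $\Gamma_n=0$. Then (i) and (iii) hold, and (ii) holds if $\kappa$ is small enough.

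On $W$ the variables $y_n=nX_n/(2L)$ satisfy
$$y_n=y_{n-1}(1+\mathrm izY_n)\quad(n\text{ odd}),\qquad y_n=y_{n-1}+zY_n\quad(n\text{ even}).$$
Equivalently $(y_n,1)=(y_{n-1},1)(I+Z_n)$, with centered real $3\times3$ matrices satisfying $|Z_n|^2\le2z^2$. Apply Section 2 with $v_n=2z^2$. Then $V(W)=4\kappa/\sqrt d$, and $U(W)\le4\kappa\sqrt d$ for large $d$. The choice $\lambda=\sqrt d$ gives $w(W)\le8\kappa$.

Let $(\Xi,1)$ be the last row of $\Pi_W$. Then
$$y_{4L}=y_{2L}\Theta+\Xi,\qquad|\Theta|=(1+z^2)^{L/2}\le2.\tag{4.2}$$
The contribution of $S_W$ to $\Xi$ is real. The contribution of $\mathbb S_W$ is $\mathrm i\varsigma H$, where $H=z^2\sum_{l<k}g_l'g_k$. By (c), $\mathrm E|H|\ge c_1\kappa$.

Call $J$ bad if $[J]>C\sqrt\kappa$. For large $C$, Lemma 2.3 gives (2.2). Lemma 2.1 and (2.4) then give $[W]\le C(R+1)\sqrt\kappa$, so that $\mathrm EH^2\le\mathrm E|\mathbb S_W|^2\le C\kappa^2$. By the Paley–Zygmund inequality,
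$$\mathrm P(|H|\ge c_1\kappa/2)\ge2\nu$$
for an absolute constant $\nu>0$. By Lemma 2.4, for small $\kappa$ we also have
$$|\operatorname{Im}\Xi-\varsigma H|\le C_\nu(8\kappa)^{3/2}\le c_1\kappa/4$$
with probability at least $1-\nu$. Therefore $\mathrm P(|\Xi|\ge c_1\kappa/4)\ge\nu$ for all large $d\in\mathcal D$.

These events are independent, so infinitely many occur a.s. By (4.2), $|\Xi|\le2|X_{4L}|+2|X_{2L}|$. This proves (iv). ∎

REMARKS. (1) The example shows that $o$ cannot be replaced by $O$ in Corollary 3.2 (iii), however small the constant. With the $v_n$ used in that corollary, it satisfies every assumption of Theorem 3.1 except (B5), and $\limsup V_jU_j\le C\varepsilon^2$.

(2) If $0\le\lambda_n=o(\sqrt{\log n})$, a sufficiently sparse $\mathcal D$ gives $\sum n^{-2}\lambda_n\mathrm E\xi_n^2<\infty$. So the factor in Corollary 3.2 (ii) is optimal. With $\lambda_n=1$, all the hypotheses of [17] hold with $\delta=1$, but the conclusion fails.

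(3) These statements concern the class of all sequences satisfying (C1) and (C2). We do not claim that (B3) or (B5) is necessary for each individual sequence.

## 5. Applications

**I. Pattern classification.** Let $Y_n=(z_n,\ell_n)$ consist of a pattern and its label $\ell_n=\pm1$. Let $D^{(n)}\in L^2$ be the discriminant function, that is, the difference of the two class densities weighted by their prior probabilities. For an orthonormal system $\varphi=(\varphi_1,\dots,\varphi_N)$, the best approximation to $D^{(n)}$ has coefficients $\theta_n=\mathrm E[\ell_n\varphi(z_n)]$. The procedure is
$$X_n=X_{n-1}-a_n\{X_{n-1}-\ell_n\varphi(z_n)\}.$$

THEOREM 5.1. *Assume (A), (C1) and (C2). If $\varphi$ is bounded, $a_n\log n\to0$ and $\|D^{(n)}-D^{(n-1)}\|_{L^2}=o(a_n)$, then $X_n-\theta_n\to0$ a.s.*

PROOF. Here $A_n=I$ and $\Gamma_n=\theta_n-\ell_n\varphi(z_n)$. Bessel's inequality gives $|\theta_n-\theta_{n-1}|=o(a_n)$. Apply Corollary 3.2 (v). ∎

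For bounded $\varphi$, suitable gains thus track any drift of size $o(1/\log n)$ per step. Theorem 4.1 of [17] requires $o(1/n)$.

**II. Estimation of an unknown function.** Let the inputs $Y_n$ be identically distributed, with outputs $f(Y_n)$, and let $\varphi$ be a row of $N$ Borel functions. For $p>1$ consider
$$X_n=X_{n-1}-n^{-1/p}\{\langle X_{n-1},\varphi(Y_n)\rangle-f(Y_n)\}\varphi(Y_n).$$

THEOREM 5.2. *Assume (C1), (C2), $\mathrm E|\varphi(Y_1)|^{2p}<\infty$ and $\mathrm E|f(Y_1)\varphi(Y_1)|<\infty$. Suppose that $\hat A=\mathrm E[\varphi(Y_1)^{\mathsf T}\varphi(Y_1)]$ is positive definite, and put $\theta=\mathrm E[f(Y_1)\varphi(Y_1)]\hat A^{-1}$. Then $X_n\to\theta$ a.s. if and only if $\mathrm E|f(Y_1)\varphi(Y_1)|^p<\infty$.*

PROOF. Take $A_n=\varphi(Y_n)^{\mathsf T}\varphi(Y_n)$ and $\Gamma_n=\theta A_n-f(Y_n)\varphi(Y_n)$. Then $\hat\Gamma_n=0$ and $\mathrm E|A_1|^p<\infty$. Corollary 3.2 (iv) gives sufficiency, and Remark (4) of Section 3 gives necessity. ∎
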